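# A Stability Criterion for Strongly Connected Patterns with at Least n(n+1)/2 Free Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse matrix space consists of the real $n\times n$ matrices that vanish at given positions, and it is stable if it contains a Hurwitz matrix. Suppose that its graph is strongly connected and that at least $n(n+1)/2$ entries are free. We prove that the space is stable if and only if neither the trace nor the determinant vanishes identically on it, and that it then attains almost every real spectrum. The bound is exact for the statement on spectra, and within $n-2$ of optimal for stability alone. The result follows from a pole placement theorem for affine spaces of matrices. That theorem also shows that Kimura's condition $t=m+p-n\ge1$ survives the loss of any $t(t-1)/2$ feedback channels, for almost all real poles, provided that the closed-loop characteristic polynomial stays irreducible and the trace stays adjustable. Finally, we classify the strongly connected maximally unstable spaces up to codimension $n(n-1)/2$, and we exhibit a sequence of gaps in the codimensions of all maximally unstable spaces.

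*Keywords*: Stability; Decentralized Control; Pole Placement; Hamiltonian Decompositions; Monodromy

## 1. Introduction

When the agents of a linear network may interact only along the edges of a directed graph, the system matrix is confined to a vector space defined by zeros. Belabbas [1] asked which of these spaces contain a Hurwitz matrix. He proved that the graph must contain disjoint cycles covering exactly $k$ vertices, for each $k$, and that it suffices for these vertex sets to be nested. The question has been answered for symmetric patterns [2] and studied for random ones [3, 4]. For general directed graphs neither condition is exact [5, 6], and the sufficient one is NP-complete to test [6]. Closing the gap is listed as open in [4, 6].

The last section of [1] approaches the problem from the other end, by asking how many channels can be removed from a complete network before a non-obvious obstruction appears. It treats spaces with fewer than $2n-2$ zeros. We show here that the answer is about half of all the entries. With at most $n(n-1)/2$ zeros, placed anywhere, a strongly connected pattern is unstable only if its trace or its determinant is forced to vanish. With $n-1$ more zeros this is false. The nested condition cannot give such a result, since it already misses stable patterns with $3n-5$ zeros.

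Our proof applies to affine spaces of matrices, so the closest earlier results concern pole placement. Kimura [7] and Davison and Wang [8] showed that a controllable and observable system with $m$ independent inputs, $p$ independent outputs and $n<m+p$ states can be given almost any poles by an unconstrained static gain. Far fewer parameters suffice for a *generic* system [9, 10], but a sparse matrix space has open-loop matrix zero and is not covered by those results. Without genericity, Hershkowitz [11] showed that $2n-3$ entries of a matrix can be prescribed together with its eigenvalues, apart from explicit exceptions. The number of non-zero entries that forces a pattern to allow every spectrum is studied in [12]. We allow $n(n-1)/2$ prescribed entries and obtain almost every real spectrum.

The method is to move along a line of simultaneously triangular matrices on which at most two eigenvalues change. We look for such a line by freezing eigenvectors one after another, a device familiar from [7, 8]. The new point is what to do when a freezing step uses up too many parameters. The space must then contain many rank-one maps, and differentiating them yields a line on which two eigenvalues move in opposite directions. The Galois group of the characteristic polynomial carries this move to every other pair.

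Section 2 fixes the vocabulary and states the main results. Section 3 introduces the variety of ordered spectra, constructs the lines and determines the Galois group. Section 4 proves the main results, and Section 5 deals with maximally unstable spaces.

## 2. Preliminaries and summary of results

We use the vocabulary of [1]. A directed graph $G$ on $\{1,\dots,n\}$ defines the *sparse matrix space* (SMS)
$$\Sigma_G=\{A\in\mathbb R^{n\times n} : a_{ij}=0 \text{ unless } (i,j) \text{ is an edge of } G\}.$$
The entries indexed by edges are *free variables*, and the others are *zero variables*. Self-loops count as edges, and a vertex with a self-loop is a *sink*. A set of matrices is *stable* if it contains a matrix whose eigenvalues all have negative real part. We call $G$ stable when $\Sigma_G$ is.

A *Hamiltonian decomposition* of a graph is a family of disjoint cycles that covers its vertices. A *Hamiltonian $k$-subgraph* is a subgraph on $k$ vertices that has one. The coefficient of $s^{n-k}$ in $\det(sI-A)$ vanishes identically on $\Sigma_G$ exactly when $G$ has no Hamiltonian $k$-subgraph. A stable graph therefore has a Hamiltonian $k$-subgraph for every $k$ [1, Theorem 2].

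**Definition 1.** A set of real $n\times n$ matrices is *assignable* if every $\lambda\in\mathbb R^n$ outside the zero set of some non-zero polynomial is the list of eigenvalues of one of its members.

An assignable set is stable, with any desired rate of decay.

### 2.1 A necessary and sufficient condition

Call $G$ *wide* if it has vertex sets $I,J$ with $t=|I|+|J|-n\ge1$ such that at most $t(t-1)/2$ of the pairs in $I\times J$ fail to be edges. Taking both sets to contain all the vertices, we see that every graph with at least $n(n+1)/2$ edges is wide.

**Theorem 1.** *Let $G$ be a strongly connected graph on $n$ vertices that has at least $n(n+1)/2$ edges or, more generally, is wide. The following are equivalent:*

1. *$G$ is stable.*
2. *$G$ has a sink and a Hamiltonian decomposition.*
3. *$\Sigma_G$ is assignable.*

Condition 2 is tested by one bipartite matching computation. A graph is stable exactly when its strongly connected components are, since the matrices are block triangular along them. Theorem 1 thus decides the stability of every graph whose components are wide.

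For example, consider
$$\Sigma_\alpha=\begin{bmatrix}*&*&0&0&0\\0&0&*&*&*\\0&*&0&*&*\\0&*&*&0&*\\ *&*&*&*&0\end{bmatrix},\qquad \Sigma_\beta=\begin{bmatrix}*&*&0&0&0\\0&0&0&*&*\\ *&0&0&*&*\\0&*&*&0&0\\0&*&*&0&0\end{bmatrix}.$$
Both graphs are strongly connected and have Hamiltonian $k$-subgraphs for all $k$. In neither can these be nested, because the only sink lies on no 2-cycle. The space $\Sigma_\alpha$ has 15 free variables, so it is stable by Theorem 1. So is its analogue of any order $n\ge5$, which has $3n-5$ zeros. The space $\Sigma_\beta$ has 11 free variables, and we show in Section 4 that it is unstable.

Theorem 1 can also be used to start a nested sequence. The case $k=1$ of the next statement is the sufficient condition of [1].

**Corollary 1.** *Let $G_k\subset G_{k+1}\subset\dots\subset G_n=G$, where $G_l$ is an induced Hamiltonian $l$-subgraph. If $G_k$ is strongly connected, wide and has a sink, then $G$ is stable.*

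### 2.2 Affine spaces and structured feedback

Let $\mathcal A=A_0+L$ be an affine subspace of $\mathbb R^{n\times n}$, and let $R_1,\dots,R_q$ be a basis of $L$. The characteristic polynomial of $\mathcal A$ is
$$\chi(s,z)=\det(sI-A_0-z_1R_1-\dots-z_qR_q).$$

**Definition 2.** The space $L$ is *wide* if there are subspaces $W,U\subset\mathbb R^n$ and $L'\subset L$ such that every $X\in L'$ has its image in $W$ and vanishes on $U$, where
$$\dim W=m,\qquad \dim U=n-p,\qquad t=m+p-n\ge1,\qquad \dim L'\ge mp-\frac{t(t-1)}2 .$$

Every space of dimension at least $n(n+1)/2$ is wide, with $m=p=t=n$. The SMS of a wide graph is wide, with $W$ and $U$ coordinate subspaces.

**Theorem 2.** *Assume that $L$ is wide, that the trace is not constant on $\mathcal A$, and that one of the following holds:*

* *(a) $L$ is spanned by matrices of rank one, and $\chi$ is irreducible in $\mathbb C[s,z]$.*
* *(b) $\chi$ has $n$ distinct roots over $\mathbb C(z)$, and its Galois group is $S_n$.*

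*Then $\mathcal A$ is assignable, and in particular stable.*

When the $R_l$ have rank one, $\chi$ has degree at most one in each $z_l$, so different factors of $\chi$ involve different gains. Irreducibility then means that there is no fixed mode and that the problem does not split into independent smaller ones.

The following is case (a) for the space spanned by products of a column of $B$ and a row of $C$.

**Corollary 2.** *Let $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$ have ranks $m$ and $p$, with $t=m+p-n\ge1$. Let $K$ range over the real $m\times p$ matrices that vanish on a given set of at most $t(t-1)/2$ positions. Assume that $\det(sI-A_0-BKC)$ is irreducible over $\mathbb C$ as a polynomial in $s$ and the free gains, and that $\operatorname{tr}(BKC)\not\equiv0$. Then almost every real spectrum is attained by some $A_0+BKC$.*

For $t=1$ this is the setting of [7, 8]. For $B=C=I$ it is a completion theorem with up to $n(n-1)/2$ prescribed entries.

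### 2.3 Sharpness

**Theorem 3.** *Let $n\ge3$.*

1. *There is an unstable linear space of dimension $n(n+1)/2-1$ that has non-constant trace and satisfies (b).*
2. *Among the strongly connected graphs with a sink and a Hamiltonian decomposition, there are:*
   * *one with $n(n+1)/2$ edges whose SMS misses an open set of real monic polynomials of degree $n$;*
   * *one with $n(n+1)/2-1$ edges whose SMS is not assignable;*
   * *one with $n(n-1)/2+1$ edges that is unstable.*
3. *For odd $n\ge5$, the unstable graph in item 2 can be chosen to have a Hamiltonian $k$-subgraph for every $k$.*

Thus $n(n+1)/2$ is the exact threshold for the stability of the spaces in Theorem 2(b) and for the assignability of patterns. The restriction to real spectra cannot be dropped. For the equivalence of items 1 and 2 of Theorem 1 alone, the threshold lies between $n(n-1)/2+2$ and $n(n+1)/2$, and we do not determine it exactly.

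## 3. The variety of ordered spectra and its symmetries

In this section $\mathcal A$ satisfies the hypotheses of Theorem 2, and we work over $\mathbb C$. We write $\mathcal A_{\mathbb C}$, $L_{\mathbb C}$, $L'_{\mathbb C}$ for the complexifications, and keep the names $W$ and $U$ for theirs. For a vector $u$ and a linear form $w$, we denote by $u\otimes w$ the map $v\mapsto w(v)u$.

### 3.1 Permuting the eigenvalues

Under either hypothesis the discriminant of $\chi$ is not identically zero. Set
$$\Omega=\Big\{(A,\lambda)\in\mathcal A_{\mathbb C}\times\mathbb C^n : \det(sI-A)=\prod_i(s-\lambda_i),\ \ \lambda_i\ne\lambda_j \text{ for } i\ne j\Big\}.$$
This smooth variety is an $n!$-sheeted covering of the complement of the discriminant in $\mathcal A_{\mathbb C}$. Its connected components are irreducible, and $S_n$ permutes them transitively by reordering $\lambda$.

The stabilizer $\Gamma$ of a component consists of the permutations obtained by following the eigenvalues along closed paths. This monodromy group is the Galois group of $\chi$ over $\mathbb C(z)$ [13]. Hence $\Gamma$ is transitive under either hypothesis, and (b) says that $\Omega$ is connected.

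At a point $\omega=(A,\lambda)$, choose eigenvectors $x_1,\dots,x_n$ for $\lambda_1,\dots,\lambda_n$ and put
$$F_k=\operatorname{span}(x_1,\dots,x_k),\qquad V_k=\mathbb C^n/F_k .$$
Coordinates on $V_k$ and on its dual always refer to the basis $x_{k+1},\dots,x_n$. A matrix $X$ is *triangular at $\omega$* if it preserves every $F_k$. If its diagonal in the basis $(x_i)$ is $d\in\mathbb C^n$, then
$$A+\tau X \text{ has eigenvalues } \lambda+\tau d\quad\text{for all }\tau. \tag{1}$$

We shall consider finitely many conditions on $\omega$. Each says that a space built from $\omega$ by linear algebra has a given dimension, or contains an element of a given shape. By Chevalley's theorem, such a condition defines a constructible set. Its truth value is therefore constant on each component of $\Omega$, outside a subvariety of smaller dimension.

Remove from $\mathcal A_{\mathbb C}$ the discriminant and the Zariski closures of the projections of these subvarieties. We call the remaining matrices, and all the points of $\Omega$ above them, *generic*. Three facts follow.

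* A condition that holds at one generic point holds at all generic points of the same component.
* Every reordering of a generic point is generic.
* On a line through a generic matrix, all but finitely many matrices are generic.

**Lemma 1.** *There is a component $\Omega_0$ at whose generic points*
$$F_{n-m}\cap W=0\qquad\text{and}\qquad F_p\cap U=0. \tag{2}$$

*Proof.* Fix a generic point. For $S\subset\{1,\dots,n\}$, let $\rho_1(S)$ and $\rho_2(S)$ be the ranks of $(x_i)_{i\in S}$ in $\mathbb C^n/W$ and $\mathbb C^n/U$. These are the rank functions of two $\Gamma$-invariant matroids, of ranks $n-m$ and $p>n-m$.

If $E$ is a basis of one of them, then so is $\gamma E$ for every $\gamma\in\Gamma$. By transitivity, the average of $|S\cap\gamma E|$ is $|S||E|/n$. Hence
$$\rho_1(S)+\rho_2(S^c)\ge\frac{|S|(n-m)+|S^c|\,p}{n}\ge n-m .$$
By Edmonds' matroid intersection theorem [14], the largest common independent set has size $\min_S\big(\rho_1(S)+\rho_2(S^c)\big)$. So there is one of size $n-m$. List it first, and follow it by indices that complete it to a basis of the second matroid. The reordered point satisfies (2). ∎

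### 3.2 Triangular directions

The directions that leave the first $k$ eigenvalues and the spaces $F_1,\dots,F_k$ unchanged form the space
$$L_k=\{X\in L'_{\mathbb C} : XF_l\subset F_{l-1}\text{ for }1\le l\le k\}.$$
Let $M_k$ be the space of endomorphisms of $V_k$ induced by $L_k$. For $1\le i<n$, define
$$T_i=\{(\lambda_i-A)^{-1}(Yx_i \bmod x_i) : Y\in M_{i-1}\}\subset V_i,$$
$$Q_i=\{w\in V_i^* : x_i\otimes w\in M_{i-1}\}.$$
Here $\lambda_i-A$ is inverted on $V_i$, and $V_i^*$ is identified with the forms on $V_{i-1}$ that vanish at $x_i$. The spaces $T_i$ and $Q_i$ depend only on $A$ and $\lambda_1,\dots,\lambda_i$.

The space $T_i$ consists of the velocities with which the $i$th eigenvector can be moved. The next lemma is the key step.

**Lemma 2.** *Let $\omega$ be generic, $u\in T_i$ and $w\in Q_i$. Then some $X\in L_{i-1}$ satisfies*
$$Xx_i\equiv-w(u)\,x_i \pmod{F_{i-1}}$$
*and induces $u\otimes w$ on $V_i$. In particular $\operatorname{tr}X=0$.*

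*Proof.* Let $u$ come from $Y\in M_{i-1}$, and let $Z\in L_{i-1}$ induce $Y$. For small $\varepsilon$, let $\omega(\varepsilon)$ be the generic point near $\omega$ above $A+\varepsilon Z$.

Since $Z\in L_{i-1}$, the eigenvalues $\lambda_1,\dots,\lambda_{i-1}$ and the spaces $F_1,\dots,F_{i-1}$ do not depend on $\varepsilon$. Hence neither do $V_{i-1}$ and $M_{i-1}$.

Let $x(\varepsilon)\in V_{i-1}$ be an eigenvector of $A+\varepsilon Y$ for $\lambda_i(\varepsilon)$, holomorphic in $\varepsilon$, with $x(0)=x_i$. Differentiating the eigenvalue equation gives
$$(\lambda_i-A)\,x'(0)=Yx_i-\lambda_i'(0)\,x_i ,$$
so the class of $x'(0)$ in $V_i$ is $u$.

At $\omega(\varepsilon)$, the space $Q_i$ is the kernel of the linear map
$$v\mapsto\big(v(x(\varepsilon)),\ x(\varepsilon)\otimes v \bmod M_{i-1}\big)$$
on $V_{i-1}^*$. This map is holomorphic in $\varepsilon$, and its rank is constant by genericity. Thus $w$ extends to a holomorphic family $w(\varepsilon)$ with
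$$w(\varepsilon)(x(\varepsilon))=0,\qquad x(\varepsilon)\otimes w(\varepsilon)\in M_{i-1}.$$
Differentiating at $0$ yields
$$w'(0)(x_i)=-w(u),\qquad x'(0)\otimes w+x_i\otimes w'(0)\in M_{i-1}.$$
The last map sends $x_i$ to $-w(u)x_i$ and induces $u\otimes w$ on $V_i$. Any $X\in L_{i-1}$ that induces it is as required. ∎

Put $c_i=\min(m,\,n-i+1)$. The list $c_1,\dots,c_p$ ends with $m,m-1,\dots,m-t+1$, and its earlier terms equal $m$. Therefore
$$\dim M_0=\dim L'\ge mp-\frac{t(t-1)}2=c_1+\dots+c_p. \tag{3}$$

**Proposition 1.** *One of the following holds at all generic points of $\Omega_0$.*

**Case I.** *We have $\dim M_k\ge c_{k+1}+\dots+c_p$ for $0\le k<p$. Moreover $M_{p-1}=\{v\otimes y : v\in V_{p-1}\}$ for a form $y$ with $y(x_p)=1$. Some $X\in L_{\mathbb C}$ is triangular with diagonal $d=e_j$, where $j=p$.*

**Case II.** *For some fixed $i<j$, the space $T_i$ contains a vector whose last non-zero coordinate has index $j$, and $Q_i$ contains a form whose first non-zero coordinate has index $j$. Some $X\in L_{\mathbb C}$ is triangular with diagonal $d=e_j-e_i$.*

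*Proof.* It suffices to argue at one generic point.

Suppose first that $\dim T_i+\dim Q_i>n-i$ for some $i<p$. By Gaussian elimination, exactly $\dim T_i$ indices occur as the last non-zero position of a vector of $T_i$. Likewise, exactly $\dim Q_i$ indices occur as the first non-zero position of a form of $Q_i$. Both sets lie in $\{i+1,\dots,n\}$, so they share an index $j$.

Take corresponding $u\in T_i$ and $w\in Q_i$ with $u_j=w_j=1$. Then $w(u)=1$, and $u\otimes w$ is triangular with a single non-zero diagonal entry, equal to $1$, in position $j$. The matrix given by Lemma 2 is triangular with diagonal $e_j-e_i$. This is Case II.

Now suppose that $\dim T_i+\dim Q_i\le n-i$ for all $i<p$. The space $M_i$ is the image of $\{Y\in M_{i-1}: Yx_i=0\}$ in $\operatorname{End}(V_i)$, and the kernel of this passage to the quotient is $x_i\otimes Q_i$. Hence
$$\dim M_{i-1}-\dim M_i=\dim(M_{i-1}x_i)+\dim Q_i. \tag{4}$$
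We claim that the right-hand side is at most $c_i$ for $i<p$.

* If $i\le n-m$, then by (2) the vector $x_i$ is not in the image of $W$ in $V_{i-1}$. So $Q_i=0$, and the right-hand side is at most $m=c_i$.
* If $i>n-m$, it is at most $1+\dim T_i+\dim Q_i\le n-i+1=c_i$.

Together with (3), this gives the dimension bounds of Case I. In particular,
$$\dim M_{p-1}\ge c_p=n-p+1=\dim V_{p-1}.$$
By (2), the image of $U$ in $V_{p-1}$ is a hyperplane that does not contain $x_p$. Write it as $\ker y$ with $y(x_p)=1$. Every element of $M_{p-1}$ vanishes on it, so has the form $v\otimes y$. By the dimension bound, all $v$ occur. A matrix of $L_{p-1}$ that induces $x_p\otimes y$ is triangular with diagonal $e_p$. ∎

From now on, $j$ and $d$ are as in Proposition 1.

### 3.3 The Galois group

We now show that hypothesis (a) implies hypothesis (b). The following lemma is an elementary relative of the results of [15] on singularities of square-free polynomials.

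**Lemma 3.** *Under (a), the set of points of $\mathbb C^{q+1}$ where $\chi$ and all its first partial derivatives vanish has no component of dimension $q-1$ or more.*

*Proof.* Take the $R_l$ of rank one. The set in question is a proper subvariety of the irreducible hypersurface $\chi=0$, so its dimension is at most $q-1$. Suppose that it has a component $\mathcal Y$ of dimension $q-1$.

Fix $l$ and write $\chi=fz_l+g$, where $f$ and $g$ do not involve $z_l$. If $f=0$, then $\mathcal Y$ is invariant under translations in $z_l$. If $f\ne0$, then $f$ and $g$ are coprime, because $\chi$ is irreducible. The set $\{f=g=0\}$ then has dimension at most $q-1$ and contains $\mathcal Y$. So $\mathcal Y$ is one of its components, and is again invariant under translations in $z_l$.

As this holds for every $l$, we get $\dim\mathcal Y\ge q$, a contradiction. ∎

**Proposition 2.** *If $L$ is wide and the trace is not constant on $\mathcal A$, then (a) implies (b).*

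*Proof.* We first show that $\lambda_1,\dots,\lambda_n$ are linearly independent as functions on $\Omega_0$. Choose $R\in L$ of rank one with $\operatorname{tr}R\ne0$, and a generic $A$. Then
$$\det(sI-A-\tau R)=g(s)-\tau h(s),\qquad \deg h=n-1.$$
As $\tau\to+\infty$, exactly one eigenvalue is unbounded, and the others tend to the roots of $h$. Since $\Gamma$ is transitive, we can lift the end of this ray to $\Omega_0$ with the unbounded eigenvalue in any chosen position. Hence every coefficient of a linear relation among the $\lambda_l$ is zero.

Fix $k\ne j$. At a generic point $(A,\lambda)\in\Omega_0$, take $X$ triangular with diagonal $d$. The coordinates $j$ and $k$ of $\lambda+\tau d$ coincide at
$$\tau_*=\frac{\lambda_k-\lambda_j}{d_j-d_k},\qquad\text{where } d_j-d_k\in\{1,2\}.$$
A coincidence of another pair of coordinates at $\tau_*$ would be a non-trivial linear relation among the $\lambda_l$. We choose $(A,\lambda)$ so that none of these finitely many relations holds. Then $A_*=A+\tau_*X$ has one double eigenvalue and $n-2$ simple ones. The points $(A+\tau X,\lambda+\tau d)$ that belong to $\Omega$ all lie in $\Omega_0$, because a complex line with finitely many points removed is connected.

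Consider a small ball around $A_*$ in $\mathcal A_{\mathbb C}$. The $n-2$ simple eigenvalues are holomorphic on it. We claim that some closed path in the ball, avoiding the discriminant, exchanges the other two.

If not, these two eigenvalues are single-valued and bounded off the discriminant. By Riemann's extension theorem they extend to holomorphic functions $\mu_1(z),\mu_2(z)$ on the ball, which agree at $A_*$ but are not identical. The analytic set $\{s=\mu_1(z)=\mu_2(z)\}$ then has dimension $q-1$. Since $(s-\mu_1)(s-\mu_2)$ divides $\chi$, both $\chi$ and its first derivatives vanish on this set. This contradicts Lemma 3.

Thus $\Gamma$ contains the transposition $(j\,k)$ for every $k\ne j$, and $\Gamma=S_n$. ∎

## 4. Stable and unstable spaces

### 4.1 Real spectra

By Proposition 2, we may assume (b) in proving Theorem 2. Then $\Omega_0=\Omega$, so Proposition 1 holds for *every* ordering of the eigenvalues of a generic matrix.

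To use its lines over $\mathbb R$, we need a generic real matrix with real eigenvalues to start from. Say that $X$ *mixes at $k$* if it preserves $F_l$ for all $l\ne k$, and the map it induces on $F_{k+1}/F_{k-1}$ is not diagonal in the basis $x_k,x_{k+1}$.

**Lemma 4.** *Assume (b). Let $\omega$ be generic, and let $k\in\{j-1,j\}$ with $1\le k<n$. Then some $X\in L_{\mathbb C}$ mixes at $k$. In Case II it can be chosen with trace zero.*

*Proof.* Consider Case I, where $j=p$. For $k=p$, take a matrix of $L_{p-1}$ that induces $x_{p+1}\otimes y$.

For $k=p-1$, put $r=\dim V_{p-2}=n-p+2$. By (2), the plane $P=F_p/F_{p-2}$ is complementary to the image of $U$ in $V_{p-2}$. An element of $M_{p-2}$ is therefore determined by its restriction to $P$. It suffices to find one whose image lies in $P$ and whose restriction is not diagonal.

* If $t\ge2$, then $\dim M_{p-2}\ge c_{p-1}+c_p=2r-1$. Requiring the image to lie in $P$ imposes at most $2(r-2)$ conditions. This leaves a space of endomorphisms of $P$ of dimension at least $3$, and they cannot all be diagonal.
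* If $t=1$, then by (2) the image $\overline W$ of $W$ in $V_{p-2}$ has dimension $m=r-1$. Since $\dim M_{p-2}\ge2m$, every linear map $P\to\overline W$ occurs as a restriction. The hyperplane $\overline W$ meets $P$ in a vector $v\ne0$, and the maps $v\otimes w$ with $w\in P^*$ are not all diagonal.

Consider now Case II. Let $u\in T_i$ and $w\in Q_i$ be the vector and the form of Proposition 1.

* If $k=j$, apply Proposition 1 with $\lambda_j$ and $\lambda_{j+1}$ exchanged. This does not change $Q_i$. We obtain $\tilde w\in Q_i$ that vanishes on $x_{i+1},\dots,x_{j-1}$ but not on $x_{j+1}$. Lemma 2, applied to $u$ and $\tilde w$, gives a traceless triangular matrix with a non-zero $(j,j+1)$ entry.
* If $k=j-1>i$, exchange $\lambda_{j-1}$ and $\lambda_j$ instead. We obtain $\tilde u\in T_i\cap\operatorname{span}(x_{i+1},\dots,x_j)$ with $\tilde u_{j-1}\ne0$. Lemma 2, applied to $\tilde u$ and $w$, gives a traceless triangular matrix with a non-zero $(j-1,j)$ entry.
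* If $k=j-1=i$, take a matrix of $L_{i-1}$ that induces $x_i\otimes w$. It is strictly triangular with a non-zero $(i,i+1)$ entry. ∎

*Proof of Theorem 2.* Real generic matrices exist, because $\mathcal A$ is Zariski dense in $\mathcal A_{\mathbb C}$. Moving one of them in a direction of non-zero trace shows that all but finitely many $c\in\mathbb R$ are traces of real generic matrices. In Case I, let $H=\mathbb R^n$. In Case II, fix such a $c$, let $H=\{\lambda\in\mathbb R^n : \sum\lambda_l=c\}$, and consider only matrices of trace $c$.

**Step 1: some real generic matrix has real spectrum.** Let $A$ be a real generic matrix with as many real eigenvalues as possible, and suppose that it has a non-real conjugate pair.

List the other $n-2$ eigenvalues in groups, each group being one real eigenvalue or one conjugate pair. The partial sums of the group sizes run from $0$ to $n-2$ in steps of at most two, so one of them equals $j-2$ or $j-1$. Insert the chosen pair at that place. It occupies positions $k,k+1$ with $k\in\{j-1,j\}$.

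Take $X$ from Lemma 4. The spaces $F_l$ at the ends of the groups are invariant under complex conjugation, so the real and imaginary parts of $X$ preserve them. On the plane $F_{k+1}/F_{k-1}$, the map induced by $X$ does not commute with the map induced by $A$. The same is then true of one of these two parts, which we call $Y\in L$. In Case II, $\operatorname{tr}Y=0$.

In a suitable real basis of the plane, $A$ induces $\alpha I+\beta J$, where $J$ is the rotation by a right angle and $\beta\ne0$. The matrix $Y$ induces $\alpha'I+\beta'J+S$, with $S$ symmetric, traceless and non-zero. Since $JS=-SJ$, the eigenvalues of $A+\tau Y$ on the plane are
$$\alpha+\tau\alpha'\pm\sqrt{\tau^2|\det S|-(\beta+\tau\beta')^2}.$$
The radicand is positive near $\tau=-\beta/\beta'$ if $\beta'\ne0$, and for large $\tau$ if $\beta'=0$. Choose such a real $\tau$ for which $A+\tau Y$ is generic.

This matrix is block triangular along the groups, and its blocks of order one are still real. It therefore has more real eigenvalues than $A$, a contradiction.

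**Step 2: the real spectra are dense.** Let $\Lambda\subset H$ be the set of real $\lambda$ for which $(A,\lambda)$ is generic for some real $A$. It is non-empty by Step 1, and invariant under permutations of the coordinates.

At such a point the eigenvectors can be taken real. The real part of the matrix of Proposition 1 is then an element of $L$ that is triangular with diagonal $d$. By (1), $\Lambda$ contains all but finitely many points of the line $\lambda+\mathbb Rd$. By reordering, the same holds with $d$ replaced by any permutation of $d$.

These permutations include a basis $d^{(1)},\dots,d^{(r)}$ of the linear space parallel to $H$. By induction on $l$, the closure of $\Lambda$ contains $\lambda+\operatorname{span}(d^{(1)},\dots,d^{(l)})$ for every $\lambda\in\Lambda$. So $\Lambda$ is dense in $H$.

Letting $c$ vary in Case II, we conclude in both cases that the real spectra attained in $\mathcal A$ are dense in $\mathbb R^n$. They form a semialgebraic set by the Tarski–Seidenberg theorem. Its complement is semialgebraic with empty interior, and hence lies in the zero set of a non-zero polynomial. ∎

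### 4.2 Stable and unstable graphs

For an SMS, irreducibility can be read from the graph. Statements of this kind go back to Hosoe and Matsumoto [16]. We include a proof for completeness.

**Lemma 5.** *If $G$ is strongly connected and has a Hamiltonian decomposition, then the characteristic polynomial of $\Sigma_G$ is irreducible.*

*Proof.* Use one variable $z_e$ for each edge. Then $\chi$ is homogeneous, and its monomials are the products $s^{n-|E|}\prod_{e\in E}z_e$, where $E$ is the edge set of a family of disjoint cycles.

Suppose that $\chi=fg$ with non-constant factors. They are homogeneous, and we may take them monic in $s$. No $z_e$ occurs in both. A monomial of $f$ or $g$ is determined by its set of edges, so no cancellation takes place in the product $fg$.

Multiplying a monomial of one factor by the leading power of $s$ in the other shows that its edges form a family of disjoint cycles. A single cycle does not split into two non-empty such families. Each cycle of $G$ is therefore the edge set of a monomial of $f$ or of a monomial of $g$.

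Both kinds of cycle occur. Indeed $\chi(0,z)\not\equiv0$, so neither factor is a power of $s$. Two cycles of different kinds share no vertex, because their product appears in $\chi$. Since every edge of $G$ lies on a cycle, $G$ is disconnected, a contradiction. ∎

*Proof of Theorem 1.* Item 3 implies item 1. Item 1 implies item 2, because a Hurwitz matrix has non-zero trace and non-zero determinant.

Assume item 2. The space $\Sigma_G$ is wide and is spanned by matrices of rank one. Its trace is not constant, since $G$ has a sink, and $\chi$ is irreducible by Lemma 5. Theorem 2(a) gives item 3. ∎

*Proof of Corollary 1.* The graph $G_k$ is stable by Theorem 1. We continue by diagonal scaling, as in [1].

Suppose that $G_l$ is stable, and number the new vertex of $G_{l+1}$ last. In $\Sigma_{G_{l+1}}$, the matrices with a Hurwitz leading $l\times l$ block form a non-empty open set, and the invertible matrices are dense. Take $A$ with both properties and multiply its last row by a small $\varepsilon$. Then $l$ eigenvalues stay in the open left half-plane, and the remaining one is real and small. The determinant is $\varepsilon\det A$, so one of the two signs of $\varepsilon$ makes that eigenvalue negative. ∎

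*Proof of Theorem 3.* **1.** Let $D=\operatorname{diag}(2,1,\dots,1)$, and let $L$ consist of the symmetric matrices $S$ with $\operatorname{tr}(DS)=0$. Its dimension is $n(n+1)/2-1$, and the trace is not constant on it. A symmetric Hurwitz matrix is negative definite and has $\operatorname{tr}(DS)<0$. So $L$ is unstable.

To verify (b), start from a diagonal matrix with distinct entries $a_1,\dots,a_n$, and put a complex number $b$ in positions $(k,l)$ and $(l,k)$. Let $b$ travel from $0$ once around exactly one zero of $(a_k-a_l)^2+4b^2$, avoiding the finitely many values that give a multiple eigenvalue. This exchanges the eigenvalues $k$ and $l$ and fixes the others. The map
$$S\mapsto S-\frac{\operatorname{tr}(DS)}{\operatorname{tr}D}\,I$$
carries this closed path into $L_{\mathbb C}$ and shifts all the eigenvalues equally. Hence $\Gamma$ contains every transposition.

**2.** Take a directed $n$-cycle, join each remaining pair of vertices by one edge in either direction, and add $\ell\ge1$ self-loops. The graph is strongly connected, has a sink and a Hamiltonian decomposition, and has $n(n-1)/2+\ell$ edges. It has no 2-cycle, so
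$$\sum_i\lambda_i^2=\operatorname{tr}A^2=\sum_ia_{ii}^2\ \ge\ \frac1\ell\Big(\sum_i\lambda_i\Big)^2 .$$
For $\ell=n$, this excludes all polynomials with $\sum\lambda_i^2<0$. For $\ell=n-1$, it excludes a neighborhood of $(1,\dots,1)$ in $\mathbb R^n$. For $\ell=1$, there is no Hamiltonian 2-subgraph, so the graph is unstable.

**3.** We use the obstruction behind a four-vertex example of Cavers [5]; see also [6, Proposition 2]. Let $n=2a+1$ with $a\ge2$. Take two disjoint sets $I,J$ of $a$ vertices, with all the edges between them in both directions. Add a sink $v$, an edge from $v$ to one vertex of $I$, and edges to $v$ from the other vertices of $I$. For $n=5$ this gives $\Sigma_\beta$.

The graph is strongly connected and has $2a^2+a+1=n(n-1)/2+1$ edges. Its self-loop and $a$ disjoint 2-cycles provide Hamiltonian $k$-subgraphs for all $k$.

There is no 3-cycle, and no 2-cycle passes through $v$. Writing $\det(sI-A)=s^n+p_1s^{n-1}+\dots+p_n$, we therefore have $p_3=p_1p_2$ identically. The Routh–Hurwitz criterion requires $p_1p_2>p_3$, so the graph is unstable. ∎

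## 5. Maximally unstable sparse matrix spaces

An SMS is *maximally unstable* if it is unstable and becomes stable when any one zero variable is freed. Theorem 5 of [1] locates two gaps in the codimensions of such spaces, one below $n$ and one between $n$ and $2n-2$. We show that these are the first two terms of a sequence of about $\sqrt n$ gaps. We call an SMS strongly connected when its graph is.

**Theorem 4.**

1. *In a strongly connected maximally unstable SMS of codimension at most $n(n-1)/2$, the zero variables form either the diagonal or an $a\times(n+1-a)$ submatrix. Conversely, every strongly connected SMS with such a set of zero variables is maximally unstable.*
2. *For every integer $j\ge1$, no maximally unstable SMS, strongly connected or not, has codimension strictly between $(j-1)n$ and $j(n+1-j)$.*
3. *For $1\le j\le(n+1)/2$, some maximally unstable SMS has codimension exactly $j(n+1-j)$.*

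*Proof.* The case $n=1$ is immediate. Put $\varphi_n(j)=j(n+1-j)$. This function is symmetric about $(n+1)/2$ and increasing up to that point. Since
$$\frac{(n+1)^2}{4}-\frac{n(n-1)}2-1=-\frac{(n-1)(n-3)}4<1,$$
we have, for every integer $j$,
$$\varphi_n(j)\le \frac{n(n-1)}2+1. \tag{5}$$

**1.** By Theorem 1, the graph has no sink or no Hamiltonian decomposition. In the first case the zero variables include the diagonal. In the second they include an $a\times(n+1-a)$ submatrix, by the Frobenius–König theorem. Either set of zeros forces instability by itself, so by maximality there are no other zeros.

Conversely, take a strongly connected SMS of this form and free one zero variable. By (5), the codimension is now at most $n(n-1)/2$. By Theorem 1, it suffices to find a sink and a Hamiltonian decomposition.

In the diagonal case both are evident. In the other case, strong connectivity gives $a<n$, and any row outside the submatrix provides a sink. For the decomposition, use the freed entry, match the other $a-1$ rows of the submatrix with the $a-1$ columns outside it, and match the remaining rows arbitrarily.

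**2.** Call a pair $(n,c)$ *admissible* if, for all integers $j\ge1$,
$$c>(j-1)n\ \Longrightarrow\ c\ge\varphi_n(j).$$
We must show that the order and the codimension of a maximally unstable SMS form an admissible pair.

Suppose first that the SMS is strongly connected. If $c>n(n-1)/2$, admissibility follows from (5). Otherwise, item 1 gives $c=\varphi_n(a)\le an$ for some $a\le(n+1)/2$, the diagonal corresponding to $a=1$. Then $c>(j-1)n$ implies $j\le a$, and so $c\ge\varphi_n(j)$.

In general, some strongly connected component $C$ is unstable. List first the vertices outside $C$ from which $C$ can be reached, then $C$, and then the rest. By maximality, the SMS is
$$\begin{bmatrix}*&*&*\\0&\Sigma_C&*\\0&0&*\end{bmatrix},$$
where the starred blocks are entirely free, the outer blocks may be empty, and $\Sigma_C$ is maximally unstable. It is therefore enough to show that attaching one free diagonal block preserves admissibility.

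So let $(k,c')$ be admissible with $0<c'\le k^2$. Taking $j=1$ shows that $c'\ge k$. Put $n=h+k$ and $c=hk+c'$, and suppose that $c>(j-1)n$. Since $c\le kn$, we have $j\le k$.

If $j\le h$, then $j\le\min(k,\,n+1-k)$, and so
$$\varphi_n(j)\le\varphi_n(k)=hk+k\le c.$$

If $j>h$, put $b=j-h$. Then $c'>(j-1)n-hk\ge(b-1)k$, which gives $c'\ge b(k+1-b)$. Hence
$$c\ge hk+b(k+1-b)\ge(h+b)(k+1-b)=\varphi_n(j).$$

**3.** For $j=1$, take the zero diagonal. For $j\ge2$, put the zeros in the submatrix with rows $1,\dots,j$ and columns $1,\dots,n+1-j$. Row $n$ and column $n$ are entirely free, so the graph is strongly connected, and item 1 applies. ∎
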